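# The Price of Pooling: Private Collaborative Learning on Transformed Data Is Secret Sharing over the Reals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several owners upload secretly transformed data to an untrusted server, which trains one model for all of them. We determine how much accuracy an owner can gain from the others' data while keeping her samples hidden from them.

For regression, we prove that every non-interactive scheme whose predictions are visible to the server contains an additive secret sharing of the owner's sample over the reals. Each other owner can compute one share efficiently, and the scheme's learning curve bounds the size of the shares. Keys, transforms and training algorithms are arbitrary, and may be cryptographic. Conversely, for Gaussian features, such a sharing gives an information-theoretically private scheme. The asymptotic tradeoff, for all coalitions at once, is therefore the value of a semidefinite program.

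We solve this program for threshold collusion. If half of the owners may collude, or if keys are independent, the attainable fraction of the benefit of pooling equals the fraction of the sample that can be reconstructed. With an honest majority and correlated keys the tradeoff is strictly better, but zero leakage still forces zero gain. The attack extends to smooth classifiers, where it recovers per-example gradients.

**CCS CONCEPTS:** Security and privacy → Information-theoretic techniques.

**KEYWORDS:** collaborative learning; instance encoding; reconstruction; secret sharing

## 1 INTRODUCTION

Owners who distrust one another often want a model trained on all of their data. Homomorphic encryption and multi-party computation (MPC) provide this at a high cost in computation or interaction. Local differential privacy provides it at a high cost in accuracy. A third approach has each owner apply a secret transform and upload the result once [11, 19, 22].

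Xiao and Devadas [20] put forward a particularly strong version of this approach. Each owner chooses her own key, the server combines the uploads by *Task Augmentation*, and privacy is meant to survive a coalition of the server with every other owner. Their experiments show accuracy beyond what an owner obtains alone. Their theorems treat one owner's transformed features in isolation. They also suggest that some transform should lose no utility and yet be computationally hard to invert. This leaves the central question open:

*How much can an owner gain from other people's data while hiding her samples from those people?*

Known general barriers concern indistinguishability [5, 21], and Carlini et al. note that theirs do not exclude security against reconstruction. Known reconstruction attacks target particular schemes [5, 6, 15].

We answer the question for all non-interactive schemes with visible predictions. Let the *gain* $\gamma$ be $0$ for training alone and $1$ for pooling the plaintexts. Let the *leakage* $r$ be the fraction of a sample's variance that an attacker recovers. Suppose there are $N$ equal owners, any $t$ of whom may join the server. The optimal asymptotic gain is

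$$
\gamma^*=\frac{r}{r+\varphi(1-r)},\qquad
\varphi=\begin{cases}\dfrac{t(N-2)}{N(N-1-t)}, & t<N/2,\\[2mm] 1, & t\ge N/2.\end{cases}
\tag{1}
$$

The upper bound comes from an efficient attack, and holds for any isotropic feature distribution with bounded fourth moments. The matching scheme, for Gaussian features, resists unbounded attackers.

Our contributions are the following.

1. We extract an additive secret sharing from an arbitrary scheme (Theorem 1). The attacker needs none of the victim's plaintexts and submits only honestly distributed inputs.
2. We turn any such sharing into a scheme (Theorem 2). This determines the tradeoff for all data set sizes and all families of coalitions.
3. With independent keys, as in [20], we show that the optimal gain equals the leakage, and that the server can attack alone (Theorem 3). For threshold collusion we prove (1) (Theorem 4).
4. We show that after a single lossless training run, any one other owner, together with the server, can invert the transform (Theorem 5).
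5. We extend the extraction to smooth classifiers (Theorem 6).

Section 2 sets up the model. Sections 3 and 4 give the attack and the construction, and Section 5 derives the tradeoffs. Section 6 treats classifiers. Sections 7 and 8 discuss earlier work and limitations. All proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean or Frobenius norm. For a random vector, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The Kronecker product is $\otimes$.

## 2 SUMMARY OF THE FRAMEWORK

### 2.1 Tasks and Schemes

Features $x\in\mathbb R^d$ follow a distribution with

$$\mathbb E\,xx^T=I,\qquad \mathbb E\langle v,x\rangle^4\le\kappa\quad\text{for every unit vector }v.$$

They may be a fixed embedding of the raw data. The task is $w\sim\mathcal N(0,\tau^2I)$. Labels are $y=\langle w,x\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$. Given $w$, all samples are independent.

There are $N=K+1\ge2$ owners, numbered $0,\dots,K$. In a training run of total size $n$, owner $j$ holds a set $D_j$ of $\alpha_jn$ samples, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. Owner $0$ is the *victim*. She also holds a fresh feature vector $x$, the *target*.

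**Definition 2.1 (Scheme).** Keys $k_0,\dots,k_K$ and a server key $k_S$ are drawn from any joint distribution, independently of the task and the data. The owners upload

$$M_0=\mathrm{Enc}_0(k_0,D_0,x),\qquad M_j=\mathrm{Enc}_j(k_j,D_j)\quad(j\ge1).$$

The server computes a prediction $h=\mathrm{Pred}(k_S,M_0,\dots,M_K)\in\mathbb R$. All these maps may be randomized and may depend on $n$.

An upload may mix, shuffle, pad, relabel or encrypt the samples. The map $\mathrm{Pred}$ includes all of training, so it covers Task Augmentation. We call a scheme *per-sample* if each feature vector, including the target, is transformed separately by a map that depends on neither its label nor $n$.

We assume $|h|\le B$. Clipping at $B$ raises the risk defined below by at most $4\,\mathbb E\langle w,x\rangle^4/B^2\le12\kappa\tau^4d^2/B^2$, so a polynomial $B$ suffices.

### 2.2 Utility and Privacy

**Definition 2.2 (Cost and gain).** The *risk* at size $n$ is $R(n)=\mathbb E(h-\langle w,x\rangle)^2$, and the *cost* is $C=nR(n)/d$. The *gain* $\gamma$ is defined by

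$$C=\gamma+(1-\gamma)/\alpha_0.\tag{2}$$

For Gaussian features, least squares on $m$ plaintext samples has risk $d/(m-d-1)$, which is asymptotically optimal [9]. Pooling therefore has cost $1$, and training alone has cost $1/\alpha_0$. The gain is the fraction of this gap that a scheme closes.

A *coalition* $A\subseteq\{1,\dots,K\}$ acts together with the server. It sees its own keys and data, the server key, and all uploads. As in PAC security [19, 20], it knows the population distribution: it can draw fresh samples, and it knows $w$. Remark 1 shows that sampling alone is enough for our attacks.

**Definition 2.3 (Leakage).** An attack with output $\hat x$ has *leakage* $r=1-\mathbb E|\hat x-x|^2/d$.

Leakage near $1$ is a PAC approximation of the target. By Markov's inequality, $|\hat x-x|^2\le(1-r)d/\delta$ with probability at least $1-\delta$. For comparison, with Gaussian features the exact value of $\langle w,x\rangle$ gives leakage only $1/d$.

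### 2.3 Contrast with Encryption and MPC

The model makes two substantive restrictions. Owners do not interact after key generation, and the server can evaluate the model it trained. Interactive MPC avoids the first. Homomorphic encryption with encrypted outputs avoids the second. Functional encryption and obfuscation are within the model.

## 3 SHARE EXTRACTION

An accurate prediction must follow $\langle w,x\rangle$ as $w$ varies, so its gradient in $w$ should be $x$. The prediction depends on $w$ only through the owners' labels. The gradient therefore splits into one term per owner. Owner $j$ can measure his term by retraining on fresh data of his own and correlating the prediction with the *score*

$$S(D)=\sum_{(x',y')\in D}\big(y'-\langle w,x'\rangle\big)\,x'.$$

A large term makes the prediction sensitive to that owner's label noise, and so costs accuracy.

The difficulty is that an accurate function need not have an accurate gradient. A learner can round its estimate, as replicable algorithms do [13], and add pseudorandom error. The gradient error can then be as large as $x$ itself.

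We overcome this by using several points on the learning curve. Whatever the learner does, its gradient errors at geometrically separated sample sizes are nearly orthogonal, with constants independent of the dimension. Averaging removes them.

Call sizes $n_1,\dots,n_L$ *admissible* if $n_1\ge\max(2\kappa d,\tau^{-2})$ and $n_{\ell+1}\ge4n_\ell$. We consider one *round* of the scheme at each size. The rounds share the keys, task and target, and use independent training data and coins.

For a per-sample scheme, the owners need not run these rounds. The server can cut a single upload of total size $4n_L/3$ into disjoint pieces. It can also hold out any uploaded sample of the victim as the target, so her training data are exposed as well.

> **Algorithm 1: Share extraction by owner $j\ge1$**
>
> **Input:** $k_j$, $k_S$, $w$, and the other owners' uploads in the $L$ rounds.
>
> 1. For each round $\ell$, repeat the following $\lceil B^2n_\ell^2\rceil$ times.
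>    - Draw a fresh set $D'$ of $\alpha_jn_\ell$ samples.
>    - Replace $M_j$ by $\mathrm{Enc}_j(k_j,D')$ and run $\mathrm{Pred}$, obtaining $h'$.
>    - Record $h'S(D')$.
> 2. Let $\hat Y_j^\ell$ be the mean of the vectors recorded in round $\ell$.
>
> **Output:** $X_j=\frac1L\sum_\ell\hat Y_j^\ell$.

**THEOREM 1.** *Suppose a scheme has cost at most $C$, where $C\ge1$, at $L$ admissible sizes. Let $X_1,\dots,X_K$ be the outputs of Algorithm 1, and put $X_0=x-\sum_{j\ge1}X_j$. Then*

$$
\sum_{j=0}^K\frac{\mathbb E|X_j|^2}{\alpha_j\,d}\le C(1+\eta_L)^2,\qquad \eta_L=\sqrt{\frac{6(K+2)}{\alpha_0L}}.\tag{3}
$$

Appendix A contains the proof. The vectors $X_j$ are additive shares of the plaintext, in its original coordinates. The victim would like to hold all of $x$ in her own share, but that costs $1/\alpha_0$, the cost of training alone. Any lower asymptotic cost moves part of $x$ into shares that others can compute. Large masks cannot hide this part, because (3) charges for them too.

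The error $\eta_L$ does not depend on the dimension, the key length or the scheme. If $\liminf_n nR(n)/d<C$, then suitable admissible sizes exist for every $L$.

**Remark 1:** Running Algorithm 1 with an estimate $\hat w$ changes its output by at most $Bn_L\sqrt\kappa\,d\,\|\hat w-w\|$ in root mean square. The mean of $y'x'$ over polynomially many separate fresh samples is thus an adequate substitute for $w$.

**Remark 2:** Suppose the learner is unbiased given the keys, task and target, as least squares is. Then the gradient error vanishes, and the same proof works with $L$ rounds of equal size.

## 4 PRIVATE TRANSFORMS FROM SHARES

We now reverse the direction. The transform pads a sample with noise and multiplies by a secret matrix, as in Section 6 of [20]. The new ingredient is that each owner receives a chosen part of that matrix.

Let $a_0,\dots,a_K\in\mathbb R^N$ be vectors whose sum $e$ has norm $1$. Let $P_A$ be the orthogonal projection onto $\mathrm{span}\{a_j:j\in A\}$.

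- **Keys.** The victim holds a uniformly random orthogonal $Nd\times Nd$ matrix $Q$. Owner $j$ receives $Q(a_j\otimes I_d)$.
- **Transform.** The victim draws $\nu\sim\mathcal N(0,I_{Nd})$ and releases $z=Qg$, where $g=e\otimes x+((I_N-ee^T)\otimes I_d)\nu$. The same $z$ is used in every round, so formally $\nu$ is part of her key.
- **Uploads.** Owner $j$ computes the least squares estimate $\hat w_j$ from $D_j$ and uploads $Q(a_j\otimes\hat w_j)$.
- **Prediction.** The server adds these vectors and takes the inner product with $z$.

**THEOREM 2.** *Let the features be $\mathcal N(0,I_d)$, and let $\alpha_jn>d+1$ for all $j$. This scheme has*

$$R(n)=\sum_{j=0}^K\frac{|a_j|^2\,d}{\alpha_jn-d-1}.$$

*After $L$ rounds, every attack by a coalition $A$, of any running time, has leakage at most*

$$|P_Ae|^2+(NL+1)/d.$$

*This remains true if the victim releases any number of further transformed samples with their labels.*

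See Appendix B. Given leakage limits $\mathbf r=(r_A)$, one for each coalition, define

$$
\Phi(\mathbf r)=\min\Big\{\sum_j\frac{|a_j|^2}{\alpha_j}\ :\ e=\sum_ja_j,\ \ |e|=1,\ \ |P_Ae|^2\le r_A\text{ for all }A\Big\}.\tag{4}
$$

This is a semidefinite program in the Gram matrix of the $a_j$. The constraint for $A$ says that the Gram matrix of $(e,(a_j)_{j\in A})$ stays positive semidefinite when its first diagonal entry is replaced by $r_A$.

**COROLLARY 1 (Exact tradeoff).**

*(a) In the setting of Theorem 1, suppose no coalition $A$ exceeds leakage $r_A$ by outputting a fixed linear combination of its shares. Then $C\ge\Phi(\mathbf r)/(1+\eta_L)^2$.*

*(b) For Gaussian features, some scheme has cost tending to $\Phi(\mathbf r)$ as $n/d\to\infty$, and leakage at most $r_A+(NL+1)/d$ against every unbounded coalition $A$.*

*Proof.* For (a), view $a_j=X_j/\sqrt d$ as vectors in the Hilbert space of square-integrable random vectors. They span at most $N$ dimensions, and their sum $x/\sqrt d$ is a unit vector. The best linear combination available to $A$ has leakage $|P_Ae|^2$. So these vectors are feasible in (4), and (3) applies. For (b), apply Theorem 2 to a minimizer. ∎

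The two bounds meet when $d\to\infty$ and then $L\to\infty$. This order of limits is possible because $\eta_L$ is independent of $d$. For Gaussian features, restricting attackers to polynomial time therefore does not improve the limiting tradeoff.

## 5 PRIVATE COLLABORATIVE LEARNING

### 5.1 Independent Keys

We first treat the setting of [20].

**THEOREM 3.**

*(a) Suppose a scheme has gain at least $\gamma\in[0,1]$ at $L\ge18/\alpha_0$ admissible sizes. The coalition of all other owners has an efficient attack with leakage at least*

$$\gamma-\frac{3}{1-\alpha_0}\sqrt{\frac{18}{\alpha_0L}}.$$

*If their keys are generated independently of $(k_0,k_S)$, the server can achieve this alone.*

*(b) For Gaussian features and every integer $0\le k\le d$, there is a per-sample scheme with independent keys whose gain tends to $k/d$. Its leakage is at most $(k+1)/d$, for any coalition, running time and number of samples.*

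The proof is in Appendix C. The scheme in (b) publishes $k$ coordinates and secretly rotates the rest. Up to $1/d$, no combination of transforms and server-side processing does asymptotically better.

For example, suppose every owner applies an independent uniform rotation to all coordinates. This is the case $k=0$. On Gaussian regression, Task Augmentation or any other training method then has asymptotic gain at most $1/d$.

### 5.2 Threshold Collusion

**THEOREM 4.** *Let $\alpha_j=1/N$ and $1\le t\le K$. Require leakage at most $r\in[0,1]$ for every coalition of size $t$. Then*

$$\Phi=N-(N-1)\gamma^*,$$

*with $\gamma^*$ as in (1). Hence a scheme covered by Corollary 1(a), with $C=N-(N-1)\gamma$, satisfies $\gamma\le\gamma^*+6\eta_L$. The scheme of Corollary 1(b) attains $\gamma^*$ in the limit.*

Appendix D solves the program. There are two ways to mask the shares. Noise that cancels among the other owners is cheap, but large coalitions can average it away. Noise common to all their shares cannot be averaged away, but the victim must cancel it using her own small data set. The first kind is strictly better exactly when $t<N/2$. A coalition of half the owners thus restricts the gain as much as a coalition of all the others.

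| Colluding owners $t$ | 1 | 2 | 3 | 4 | 5 to 9 |
|---|---|---|---|---|---|
| Optimal gain $\gamma^*$ | 0.526 | 0.327 | 0.217 | 0.148 | 0.100 |

**Table 1: Ten equal owners with leakage limit $r=0.1$**

### 5.3 A Single Training Run

The sharp bounds use sample sizes spread over a factor of at least $4^{L-1}$, which is large. A weaker bound holds at one size, with no extra data from the victim.

**THEOREM 5.**

*(a) Suppose a scheme has cost at most $C$, where $C\ge1$, at one size $n$. A coalition holding a fraction $\beta>0$ of the data has an efficient attack on that single round with leakage at least*

$$\frac{1/C-(1-\beta)}{\beta}-\frac1\beta\Big(\frac{2}{\tau\sqrt n}+\frac1n\Big).\tag{5}$$

*(b) The sharp relation of Theorem 3 fails for a single round. There are two-owner schemes with gain arbitrarily close to $2/3$ and one-round leakage at most $1/2+o(1)$.*

The proof is in Appendix E. If $C\to1$, then (5) tends to $1$ for every fixed $\beta$. So in collaborative learning with visible predictions, the lossless, hard-to-invert transform envisaged in [20] does not exist. For two equal owners, (5) tends to $\gamma/(2-\gamma)$. Part (b) shows that Theorem 1 does need more than one round.

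## 6 SMOOTH CLASSIFIERS

Let the label set be finite, and let labels follow a model $p_\theta(y\mid x)$ with $\theta\in\mathbb R^d$. Here $d$ counts parameters, and the feature distribution is arbitrary. We make three assumptions.

- The prior density $\pi$ is $C^1$ and compactly supported, with $\int|\nabla\pi|^2/\pi<\infty$.
- Near its support, $p_\theta(y\mid x)$ is $C^2$ in $\theta$, is bounded below by a positive constant, and has uniformly bounded first and second derivatives.
- The Fisher information $\mathcal I(\theta)$ is invertible on the support.

A softmax network with smooth activations and bounded inputs qualifies near any parameter at which its Fisher information is invertible.

Put $f_\theta(x)=2\big(\sqrt{p_\theta(y\mid x)}\big)_y$. The server outputs a vector $h$ with $|h|\le B=2$, and the risk is the Hellinger loss $\mathbb E|h-f_\theta(x)|^2$. Since $\mathcal I=\mathbb E_x[\nabla f^T\nabla f]$, the Cramér–Rao benchmark is again $d/n$. The secret is now the normalized per-example gradient

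$$G=\nabla_\theta f_\theta(x)\,\mathcal I^{-1/2},\qquad\mathbb E|G|^2=d.$$

The attacker knows $\theta$. Algorithm 1 uses the score $S(D)=\mathcal I^{-1/2}\sum_{(x',y')\in D}\nabla\log p_\theta(y'\mid x')$ and records $h'S(D')^T$.

**THEOREM 6.** *There is a constant $\Gamma$, depending only on the model, the feature distribution and the prior, with the following property. For any sizes with $n_{\ell+1}\ge4n_\ell$, Theorem 1 and Corollary 1(a) hold with $G$ in place of $x$ and $\eta_L=\sqrt{6(K+\Gamma)/(\alpha_0L)}$.*

See Appendix F. Formula (1) therefore also bounds the asymptotic gain in terms of the leakage of gradients. For a network with a dense first layer and biases, an exact nonzero first-layer gradient determines the input [16]. We do not prove a quantitative version of that last step.

## 7 RELATED WORK

**Instance Encoding:** Carlini et al. [5, 6] prove general distinguishing attacks, and break InstaHide and NeuraCrypt. Xiao, Suh and Devadas [21] prove a barrier to cryptographic security for learnable encodings, together with positive PAC privacy results. Maeng et al. [14] and Hwang et al. [12] give lower bounds on reconstruction error. Segalini et al. [17] obtain such bounds from rotational symmetry, the standard principle that our privacy proofs also use. None of these works relates leakage to the benefit drawn from other owners.

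**Collaboration under Separate Keys:** The closest work is by Nosaka et al. [15]. They show that aligning secret rotations through a shared anchor matrix lets one colluder invert every upload. They then study a noisy-anchor variant, measuring its tradeoff experimentally. In our model, Theorem 1 applies to any method of alignment, including one that training discovers implicitly.

**Non-interactive Computation:** Rerunning a computation with substituted inputs is the residual function attack of Halevi, Lindell and Pinkas [10]; see also [2]. Carlini et al. [5] point out that it applies to encoded data sets. There the computed function is given. Here the designer may choose any function that is accurate enough, and we determine the least leakage over all such choices.

**Secret Sharing over the Reals:** Soleymani et al. [18] use real-valued shares for private learning. Cadambe et al. [3] find the optimal privacy–accuracy tradeoff for multiplication, among schemes with additive noise and affine decoding. These works assume the sharing structure, whereas Theorem 1 derives it from accuracy.

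**Techniques:** Correlating an estimator with the score underlies the Cramér–Rao and van Trees inequalities [9], and tracing attacks on training sets [4, 8]. The idea that a function cannot be far from affine at many scales comes from quantitative differentiation [7]. Our dimension-free estimate uses the Gaussian Bochner identity [1].

## 8 CONCLUSION

Non-interactive collaborative learning on transformed data has the same asymptotic tradeoff as additive secret sharing over the reals with a power constraint. The benefit an owner draws from others is paid for by shares of her samples that they can compute.

The results have limits. The attack uses real-valued predictions, so it does not give the tradeoff for hard labels under 0–1 loss. The matching constructions assume Gaussian features and protect against reconstruction in mean square, which is weaker than indistinguishability. The construction for $t<N/2$ uses correlated keys and local training. We leave open the optimum for per-sample schemes in that range, and the exact tradeoff for a single round.

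## A PROOF OF THEOREM 1

Let $\mathcal F$ consist of all keys, the target $x$ and the task $w$. Given $\mathcal F$, the uploads are independent across owners and rounds. For a round of size $n$, write $S_j=S(D_j)$ and

$$b=\mathbb E[h\mid\mathcal F]-\langle w,x\rangle,\qquad V=\mathrm{Var}(h\mid\mathcal F),\qquad J_j=\mathbb E[hS_j\mid\mathcal F].$$

Then $R(n)=\|b\|^2+\mathbb EV$. All derivatives are in $w$, with the keys and $x$ fixed.

**LEMMA A.1.** *The following hold:*

1. $\sum_{j=0}^KJ_j=x+\nabla b$.
2. $\sum_{j=0}^K|J_j|^2/\alpha_j\le nV$.
3. *If $n\ge2\kappa d$, then $|\nabla^2b|^2\le3n^2V$.*

*Proof.* Fix the training features $x_1,\dots,x_n$ and all coins. Then $h$ is a bounded function of the label vector, which is Gaussian with mean $(\langle w,x_i\rangle)_i$ and identity covariance. Differentiating this density once or twice in $w$ multiplies it by

$$S=\sum_i\xi_ix_i\qquad\text{or}\qquad H=SS^T-\sum_ix_ix_i^T.$$

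The resulting derivatives of the expectation are bounded, uniformly in $w$, by a constant times $B(1+\sum_i|x_i|)^2$. This is integrable, so we may average over the features and coins. We get

$$x+\nabla b=\mathbb E[hS\mid\mathcal F],\qquad\nabla^2b=\mathbb E[hH\mid\mathcal F],$$

and both are bounded. Since $S=\sum_jS_j$, part 1 follows.

Given $\mathcal F$, the coordinates of the vectors $S_j/\sqrt{\alpha_jn}$ are centered and orthonormal. Part 2 is Bessel's inequality.

For part 3, take a symmetric matrix $Z$ with $|Z|=1$. Then

$$\langle Z,H\rangle=\sum_i(\xi_i^2-1)\,x_i^TZx_i+\sum_{i\ne k}\xi_i\xi_k\,x_i^TZx_k.$$

This has mean zero and second moment $2n\,\mathbb E(x_1^TZx_1)^2+2n(n-1)$. If $Z$ has eigenvalues $\lambda_i$, the triangle inequality gives $\|x_1^TZx_1\|\le\sqrt\kappa\sum_i|\lambda_i|\le\sqrt{\kappa d}$. So the second moment is at most $3n^2$. By Cauchy–Schwarz, $\langle Z,\nabla^2b\rangle^2\le3n^2V$. Maximize over $Z$. ∎

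**LEMMA A.2 (Near orthogonality).** *Let $b$ and $b'$ belong to sizes $n'\ge n\ge\max(2\kappa d,\tau^{-2})$, both of cost at most $C$. Then*

$$|\mathbb E\langle\nabla b,\nabla b'\rangle|\le2Cd\sqrt{n/n'}.$$

*Proof.* Let $\mathcal Lf=\Delta f-\tau^{-2}\langle w,\nabla f\rangle$. For $w\sim\mathcal N(0,\tau^2I)$ and functions that are square-integrable together with their first two derivatives,

$$\mathbb E\langle\nabla f,\nabla g\rangle=-\mathbb E[g\,\mathcal Lf],\qquad\|\mathcal Lf\|^2=\|\nabla^2f\|^2+\tau^{-2}\|\nabla f\|^2.$$

These are Gaussian integration by parts and the Bochner identity [1]. On Hermite polynomials of degree $k$, the second reads $k^2=k(k-1)+k$. Since $w$ is independent of the keys and $x$, we may apply both conditionally and then average.

The first identity gives $\|\nabla b\|^2\le\|b\|\,\|\mathcal Lb\|$. Substituting into the second,

$$\|\mathcal Lb\|^2\le\|\nabla^2b\|^2+\tau^{-2}\|b\|\,\|\mathcal Lb\|.$$

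Hence, by Lemma A.1 and Cauchy–Schwarz,

$$\|\mathcal Lb\|\le\|\nabla^2b\|+\tau^{-2}\|b\|\le n\big(\sqrt{3\,\mathbb EV}+\|b\|\big)\le2n\sqrt{R(n)}.$$

Therefore $|\mathbb E\langle\nabla b,\nabla b'\rangle|\le\|b'\|\,\|\mathcal Lb\|\le2n\sqrt{R(n)R(n')}\le2Cd\sqrt{n/n'}$. ∎

We now prove the theorem. A bar denotes the average over rounds.

*The ideal shares nearly sum to $x$.* By Lemma A.1, $\sum_j\bar J_j=x+\nabla\bar b$. By Lemma A.2,

$$\|\nabla\bar b\|^2\le\frac{2Cd}{L^2}\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\le\frac{6Cd}{L}.\tag{6}$$

*Algorithm 1 approximates them.* Fix $j\ge1$ and a round of size $n$. Let $\mathcal G$ consist of $\mathcal F$ and the uploads other than $M_j$. Given $\mathcal G$, the recorded vectors are independent copies of $hS_j$. Their mean $Y_j=\mathbb E[hS_j\mid\mathcal G]$ satisfies $\mathbb E[Y_j\mid\mathcal F]=J_j$. Bessel's inequality given $\mathcal G$, and the bound $|h|\le B$, yield

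$$|Y_j|^2\le\alpha_jn\,\mathrm{Var}(h\mid\mathcal G),\qquad\|\hat Y_j-Y_j\|^2\le\frac{B^2\alpha_jnd}{B^2n^2}=\frac{\alpha_jd}{n}.\tag{7}$$

Thus $\|\hat Y_j-J_j\|^2\le\alpha_jCd+\alpha_jd/n\le2\alpha_jCd$. Given $\mathcal F$, these errors are centered and independent across rounds. So $E_j=X_j-\bar J_j$ satisfies

$$\|E_j\|^2\le2\alpha_jCd/L\qquad(j\ge1).$$

For the victim, $E_0=X_0-\bar J_0=-\nabla\bar b-\sum_{j\ge1}E_j$. By (6),

$$\|E_0\|^2\le2\|\nabla\bar b\|^2+2K\sum_{j\ge1}\|E_j\|^2\le(12+4K)\,Cd/L.$$

*The shares are small.* Define a norm on tuples by $\|Z\|_*^2=\sum_j\|Z_j\|^2/(\alpha_jd)$. Lemma A.1 gives $\|J\|_*\le\sqrt C$ in every round, so $\|\bar J\|_*\le\sqrt C$. Also,

$$\|E\|_*^2\le\frac{2KC}{L}+\frac{(12+4K)C}{\alpha_0L}\le C\eta_L^2.$$

The triangle inequality gives (3). ∎

## B PROOF OF THEOREM 2

The vector $g$ is $\mathcal N(0,I_{Nd})$, and $x=(e^T\otimes I_d)g$. Therefore

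$$h-\langle w,x\rangle=\Big\langle\sum_ja_j\otimes(\hat w_j-w),\ g\Big\rangle.$$

The errors $\hat w_j-w$ are independent and centered, with covariance $I_d/(\alpha_jn-d-1)$. This gives the risk formula. Clipping at a large $B$ changes the risk arbitrarily little.

For privacy, give the attacker $w$ and all training data, and condition on them. Let $W\subseteq\mathbb R^d$ be spanned by $w$ and the $NL$ least squares estimates. Put

$$U=\big(\mathrm{span}\{a_j:j\in A\}\otimes\mathbb R^d\big)+\big(\mathbb R^N\otimes W\big).$$

Give the attacker $QP_U$ as well. This determines the coalition's keys and the vectors $Q(a_j\otimes\hat w_j)$. The view is then $(QP_U,z)$, and it determines $P_Ug=(QP_U)^Tz$.

Let $T=P_U-P_{U^\perp}$. The map $(Q,g)\mapsto(QT,Tg)$ preserves the joint law and the view, and it negates $P_{U^\perp}g$. So the conditional mean of $g$ given the view is $P_Ug$. Since $P_{U^\perp}=(I-P_A)\otimes(I-P_W)$, the least possible error in estimating $x$ is

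$$\mathbb E|(e^T\otimes I_d)P_{U^\perp}g|^2=(1-|P_Ae|^2)(d-\dim W).$$

The leakage bound follows from $\dim W\le NL+1$.

If further samples are released, apply $T$ to each of their vectors $g$. Their transforms are unchanged. So are their labels, because $e\otimes w\in U$. ∎

To protect all owners at once, run one copy of the scheme for each, with independent matrices $Q$. The proof is unaffected, because it already reveals every $\hat w_j$.

## C PROOF OF THEOREM 3

Write $\alpha=\alpha_0$.

(a) Merge the other owners into one, so that $K=1$ and $\eta_L=\sqrt{18/(\alpha L)}\le1$. Output $\hat x=X_1/(1-\alpha)$. Expanding squares gives

$$\frac{|x-X_1|^2}{\alpha}+\frac{|X_1|^2}{1-\alpha}=|x|^2+\frac{1-\alpha}{\alpha}\,|x-\hat x|^2.$$

By (2), the cost is at most $C=1+(1-\gamma)(1-\alpha)/\alpha$, and $1\le C\le1/\alpha$. If $r$ is the leakage of $\hat x$, Theorem 1 gives

$$1+(1-r)\frac{1-\alpha}{\alpha}\le C+\frac{3\eta_L}{\alpha}.$$

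Thus $r\ge\gamma-3\eta_L/(1-\alpha)$.

The attack uses only the victim's uploads, the server key and the coalition's keys. If the coalition's keys are independent of $(k_0,k_S)$, the server can generate fresh ones. This does not change the joint law of $(x,\hat x)$.

(b) Owner $j$ applies $\mathrm{diag}(I_k,Q_j)$ to each feature vector, where the $Q_j$ are independent uniform orthogonal matrices of size $d-k$. Labels are sent unchanged. The server runs least squares on each upload. For the first $k$ coordinates it averages the estimates with weights $\alpha_j$. For the others it uses the victim's estimate. The risk is

$$\sum_j\frac{\alpha_j^2k}{\alpha_jn-d-1}+\frac{d-k}{\alpha n-d-1}.$$

So the cost tends to $k/d+(1-k/d)/\alpha$, which is gain $k/d$.

For privacy, condition on $w$, and let $w'$ be its last $d-k$ coordinates. Let $T$ fix $w'$ and negate its orthogonal complement in $\mathbb R^{d-k}$. Replace $Q_0$ by $Q_0T$, and apply $T$ to the last block of all the victim's feature vectors. This preserves the joint law, the labels and the uploads. So the component of $x$ in a subspace of dimension at least $d-k-1$ has conditional mean zero. Every attack therefore has mean squared error at least $d-k-1$. ∎

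## D PROOF OF THEOREM 4

Take feasible vectors in (4), and put

$$u=\sum_{j\ge1}a_j,\qquad v_j=a_j-\frac uK,\qquad s=\sum_{j\ge1}|v_j|^2,\qquad p=\langle e,u\rangle.$$

Since $\sum_{j\ge1}v_j=0$, the objective divided by $N$ is

$$\sum_{j=0}^K|a_j|^2=1-2p+\frac NK|u|^2+s.\tag{8}$$

*Lower bound.* Let $A$ be a uniformly random set of $t$ other owners, and put $u_A=(K/t)\sum_{j\in A}a_j$. Then $\mathbb Eu_A=u$ and $\mathbb E|u_A|^2=|u|^2+\rho$, where

$$\rho=\frac{K(K-t)}{t(K-1)}\,s\quad(t<K),\qquad\rho=0\quad(t=K).$$

The constraints give $1-r\le\mathbb E|e-\lambda u_A|^2$ for every real $\lambda$. Minimizing over $\lambda$,

$$p^2\le r(|u|^2+\rho).\tag{9}$$

For $t<K$ we have $s=(N/K)\varphi_0\rho$, where $\varphi_0=\frac{t(K-1)}{N(K-t)}$. The inequality $\varphi_0\ge1$ is equivalent to $2t\ge N$. So $\varphi=\min(1,\varphi_0)$, and $s\ge(N/K)\varphi\rho$ in all cases, including $t=K$.

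If $r=0$, then $p=0$ and (8) is at least $1$, with equality when $a_0=e$ and the other vectors vanish. Suppose $r>0$. Using $|u|^2\ge p^2$, $\varphi\le1$ and (9), the quantity (8) is at least

$$1-2p+\frac NK\Big[p^2+\varphi\big(|u|^2+\rho-p^2\big)\Big]\ \ge\ 1-2p+\frac NK\cdot\frac{p^2}{\gamma^*}\ \ge\ 1-\frac KN\gamma^*.$$

Hence $\Phi\ge N-K\gamma^*$.

*Equality.* Set $p=K\gamma^*/N$ and $a_0=e-u$, with $u$ and $v_j$ chosen as follows.

- If $t\ge N/2$, take $v_j=0$ and $u=pe+p\sqrt{(1-r)/r}\,e'$, where $e'$ is a unit vector orthogonal to $e$. Every nonempty coalition spans the line through $u$, so $|P_Ae|^2=r$.
- If $t<N/2$, take $u=pe$. Let the $v_j$ be the vertices of a centered regular simplex orthogonal to $e$, scaled so that $\rho=p^2(1-r)/r$. By symmetry under permutations of $A$, the vector $P_Ae$ is a multiple of $u_A$. Its squared length is $p^2/(p^2+\rho)=r$.

In both cases every inequality above is an equality.

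Finally, Corollary 1(a) gives $N-K\gamma^*\le(N-K\gamma)(1+\eta_L)^2$. For $\gamma\ge0$ and $\eta_L\le1$, this yields $\gamma\le\gamma^*+3N\eta_L/K\le\gamma^*+6\eta_L$. In the remaining cases the bound is trivial, since $\gamma\le1$. ∎

## E PROOF OF THEOREM 5

(a) Merge the coalition into owner $1$ and everyone else into owner $0$. Run Algorithm 1 with $L=1$, and output $\lambda\hat Y_1$ with $\lambda=1/(C\beta)$. We use the notation of Appendix A. Parts 1 and 2 of Lemma A.1, and (7), hold at every size.

Gaussian integration by parts gives

$$|\mathbb E\langle x,\nabla b\rangle|=\tau^{-2}\,|\mathbb E[\langle w,x\rangle\,b]|\le\delta d,\qquad\delta=\frac1\tau\sqrt{\frac Cn}.$$

Put $a=\mathbb E\langle x,J_0\rangle/d$. By Lemma A.1, $\mathbb E\langle x,Y_1\rangle/d\ge1-a-\delta$.

Split $\mathbb EV=V_0+V_1$, where

$$V_0=\mathbb E\,\mathrm{Var}\big(\mathbb E[h\mid\mathcal G]\mid\mathcal F\big),\qquad V_1=\mathbb E\,\mathrm{Var}(h\mid\mathcal G).$$

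Given $\mathcal G$, the prediction is independent of $S_0$. So Bessel's inequality applied to $\mathbb E[h\mid\mathcal G]$ gives $a^2d\le\|J_0\|^2\le(1-\beta)nV_0$. By (7), $\|Y_1\|^2\le\beta nV_1$. Since $V_0+V_1\le Cd/n$,

$$\|Y_1\|^2/d\le\beta\Big(C-\frac{a^2}{1-\beta}\Big).$$

Using $\lambda^2\beta=\lambda/C$, we obtain

$$\frac{\|x-\lambda Y_1\|^2}{d}\le1-\lambda+2\lambda\delta+\lambda\Big(2a-\frac{a^2}{C(1-\beta)}\Big)\le1-\lambda+2\lambda\delta+\frac{1-\beta}{\beta}.$$

The sampling error $\hat Y_1-Y_1$ is centered given $\mathcal G$. By (7), it adds at most $\lambda^2\beta/n\le1/(\beta n)$. Since $2\lambda\delta\le2/(\beta\tau\sqrt n)$, the bound (5) follows.

(b) Take Gaussian features and put $\sigma=(\alpha_0n)^{-1/2}$. Let $\hat w_0,\hat w_1$ be the owners' least squares estimates. Owner $1$ uploads $\hat w_1$. The victim uploads

$$u=\hat w_0-\sigma x,\qquad s=\langle u,x\rangle+\tfrac23\sigma|x|^2.$$

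The server predicts $h=s+\tfrac13\big(|\hat w_1-u|^2/\sigma-\sigma d\big)$.

Put $\zeta_j=(\hat w_j-w)/\sigma$, $v=x-\zeta_0$ and $v'=x+\zeta_0$. Direct expansion gives

$$\frac{\langle w,x\rangle-h}{\sigma}=\frac{\langle v,v'\rangle-(|v'|^2-2d)}{6}-\frac{2\langle v,\zeta_1\rangle+|\zeta_1|^2}{3}.$$

Fix $d$ and let $n\to\infty$. Given the training features, $\zeta_0$ is Gaussian, with covariance tending to $I$ in probability. So $\zeta_0$ tends to $\mathcal N(0,I)$ in total variation, and its moments converge too. In the limit, $v$ and $v'$ are independent $\mathcal N(0,2I)$ vectors. The first term then has second moment $(4d+8d)/36=d/3$.

Likewise $\zeta_1$ tends to $\mathcal N(0,\frac{\alpha_0}{1-\alpha_0}I)$, so the second term vanishes when we next let $\alpha_0\to0$. Hence $\alpha_0C\to1/3$, and the gain tends to $2/3$.

The attacker's information about $x$ is a function of $w$, $v$, $\langle w,x\rangle$, $\langle v,x\rangle$ and $|x|^2$. In the Gaussian limit, $x$ given $(w,v)$ is $\mathcal N(v/2,I/2)$. Negating its component orthogonal to $w$ and $v$ preserves this law and the view. So every estimator has mean squared error at least $(d-2)/2$. Truncating $x$ and the estimator to a large ball, total variation convergence transfers this bound to large $n$, up to $o(1)$. The leakage is at most $1/2+1/d+o(1)$. Take $d$ large. ∎

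## F PROOF OF THEOREM 6

Let $\mathcal F$ consist of the keys, $x$ and $\theta$. Put $b=\mathbb E[h\mid\mathcal F]-f_\theta(x)$ and $J_j=\mathbb E[hS_j^T\mid\mathcal F]$. Let $V$ be the trace of the conditional covariance of $h$.

Given $\mathcal F$, the normalized scores $S_j$ are independent and centered, with covariance $\alpha_jnI$. So part 2 of Lemma A.1 and the bounds (7) hold, by applying them to each coordinate of $h$ and summing. Differentiating the likelihood gives

$$\sum_jJ_j=G+\nabla b\,\mathcal I^{-1/2}.$$

It remains to replace Lemma A.2. Below, $c$ denotes constants depending only on the model, the feature distribution and the prior.

The first and second derivatives of the likelihood, divided by the likelihood, are

$$\tilde S=\sum_i\nabla\log p_\theta(y_i\mid x_i)\qquad\text{and}\qquad\tilde S\tilde S^T+\sum_i\nabla^2\log p_\theta(y_i\mid x_i).$$

Both are centered. The summands of $\tilde S$ are independent, centered and bounded, so the two second moments are at most $cn$ and $cn^2$. The first two derivatives of $f_\theta$ are bounded, and $V\le4$. Cauchy–Schwarz therefore gives the pointwise bounds

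$$|\nabla b|\le c\sqrt n,\qquad|\nabla^2b|\le c\,(1+n\sqrt V).$$

Let $b'$ belong to a size $n'\ge n$. Integration by parts has no boundary term, since $\pi$ is compactly supported and $C^1$. With the divergence taken row by row,

$$\mathbb E\big\langle\nabla b\,\mathcal I^{-1/2},\nabla b'\,\mathcal I^{-1/2}\big\rangle=-\mathbb E\big\langle b',\ \mathrm{div}(\nabla b\,\mathcal I^{-1})+\nabla b\,\mathcal I^{-1}\nabla\log\pi\big\rangle.$$

On the support of $\pi$, the matrix $\mathcal I^{-1}$ and its derivative are bounded. Also $\|\nabla\log\pi\|<\infty$. So the second argument on the right has root mean square at most

$$c\big(\sqrt n+n\sqrt{R(n)}\big)\le c\sqrt{Cdn}.$$

Since $\|b'\|\le\sqrt{Cd/n'}$, the inner product is at most $\Gamma Cd\sqrt{n/n'}$ in absolute value.

This is Lemma A.2 with $\Gamma$ in place of $2$, so the bound in (6) becomes $3\Gamma Cd/L$. The rest of Appendix A gives $\|E\|_*^2\le6(K+\Gamma)C/(\alpha_0L)$, as claimed. The proof of Corollary 1(a) uses only that $G/\sqrt d$ is a unit vector in a Hilbert space, so it applies unchanged. ∎
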